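\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}

\title{A Short Proof of the Equations of States\\ in Singular Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a singular statistical model the posterior distribution need not be asymptotically normal. Watanabe showed that the average Bayes and Gibbs generalization errors of such a model are nevertheless determined, to leading order, by the two training errors. His proof of these equations of states rests on resolution of singularities and on a limit theorem for an empirical process on the resolved space. In this paper we prove the equations, in the same generality, with neither tool. The Noetherian property of convergent power series and the uniform boundedness principle give one inequality that controls every random function in the problem. The equations then follow from Taylor's formula in the weights of two samples, with a remainder bound at each sample size. We also give a short proof that the four errors have limit laws. Resolution of singularities enters only there, for one deterministic integral.
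\end{abstract}

\section{Introduction}

Neural networks, mixture models, reduced rank regressions and hidden Markov models have a common feature: different parameters can define the same distribution, and the Fisher information matrix can degenerate. Such models are called singular. The classical comparison of generalization and training errors, which leads to AIC, approximates the log likelihood by a nondegenerate quadratic form in the parameter, so it does not apply to them.

Watanabe \cite{W10a} found relations that survive. Let $B_g$ and $B_t$ be the Bayes generalization and training errors for $n$ samples, and let $G_g$ and $G_t$ be the corresponding Gibbs errors. At every inverse temperature $0<\beta<\infty$,
\begin{align*}
E[B_g]-E[B_t]&=2\beta\,(E[G_t]-E[B_t])+o(1/n),\\
E[G_g]-E[G_t]&=2\beta\,(E[G_t]-E[B_t])+o(1/n).
\end{align*}
He named them the equations of states, and derived the information criterion WAIC from them. His proof resolves the singularities of the Kullback-Leibler distance, expands the posterior integrals on the resolved space, passes to a Gaussian process, and integrates by parts with respect to that process. The books \cite{W09,W18} and the survey \cite{W22} keep this geometric foundation.

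Watanabe later expanded the errors in posterior cumulants of the log likelihood of one sample, and compared them with leave-one-out cross validation \cite{W10b,W18}. This can replace the Gaussian integration by parts, and it is the shortest earlier route to the equations that we know. Iba and Yano \cite{IY} and Kariya \cite{Kariya} use a similar device, varying the weight of one sample continuously. This route needs a bound on the third posterior moment of the log density ratio, which is where the singularities cause difficulty. Kariya quotes the bound from \cite[Lemma 1]{W10b}, which in turn refers to the resolution argument of \cite{W10a,W09}.

In this paper we keep the leave-one-out idea and prove the bound directly on the original parameter space. The log density ratios span a Hilbert space $H$ of analytic functions of the parameter $w$. We show that
\[
|y(w)|\le C\|y\|\sqrt{K(w)}\qquad(y\in H),
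\]
where $K$ is the Kullback-Leibler distance. This inequality applies both to a single sample and to the fluctuation of the whole log likelihood. With it, the equations of states can be proved without finding the asymptotic form of the posterior distribution.

Section 2 states the results, and Section 3 records their consequence for WAIC. The theorems are proved in Section 4. Section 5 compares the argument with earlier ones, and Section 6 concludes. The Appendix contains the proofs of the lemmas.

\section{Main Results}

Let $X,X_1,X_2,\dots$ be independent random variables with density $q(x)$ on ${\bf R}^N$. Let $p(x|w)$ be a probability density for each $w\in W\subset{\bf R}^d$, and let $\varphi(w)$ be a prior density on $W$. Put
\[
f(x,w)=\log\frac{q(x)}{p(x|w)},\quad K(w)=E_X[f(X,w)],\quad K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).
\]
Here $E_X$ averages over $X$ alone, whereas $E$ averages over all samples. Fix $0<\beta<\infty$. The posterior density is proportional to $e^{-\beta nK_n(w)}\varphi(w)$, and its mean and variance are written $E_w$ and $V_w$. The four errors are
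\begin{align*}
B_g&=-E_X\bigl[\log E_w[e^{-f(X,w)}]\bigr],& G_g&=E_w[K(w)],\\
B_t&=-\frac1n\sum_{i=1}^n\log E_w[e^{-f(X_i,w)}],& G_t&=E_w[K_n(w)].
\end{align*}
Our assumptions are as follows.

\medskip\noindent
{\bf (A.1)} The set $W=\{w;\ \pi_1(w)\ge0,\dots,\pi_l(w)\ge0\}$ is compact and is the closure of an open set. On $W$ we have $\varphi=\varphi_0\varphi_1$ with $\varphi_0$ positive and continuous. The functions $\pi_j$ and $\varphi_1$ are real analytic.

\noindent
{\bf (A.2)} The map $w\mapsto f(\cdot,w)$ extends to an $L^6(q)$-valued holomorphic function on a neighborhood of $W$ in ${\bf C}^d$.

\noindent
{\bf (A.3)} The set of true parameters $W_0=\{w\in W;\ K(w)=0\}$ meets the support of $\varphi$.

\medskip\noindent
{\bf Remark.} These conditions cover the setting of \cite{W10a}. That paper takes $\varphi_0$ smooth, uses $L^s(q)$ with $s\ge6$, and imposes two further integrability conditions that we do not need. It states (A.3) as $W_0\neq\emptyset$. This is the same condition, because the support of $\varphi$ is $W$ unless $\varphi_1$ vanishes on a whole component of its domain. A prior whose support misses $W_0$ is tacitly excluded there, since it gives $nG_g\to\infty$.

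\medskip
The first theorem, which is Theorem 1 of \cite{W10a}, supplies the limit variables.

\begin{Theorem}\label{T1}
(1) The variables $nB_g$, $nB_t$, $nG_g$, $nG_t$ converge jointly in law to random variables $B_g^*$, $B_t^*$, $G_g^*$, $G_t^*$.\\
(2) $n(B_g-B_t-G_g+G_t)\to0$ in probability.\\
(3) The expectations of $nB_g$, $nB_t$, $nG_g$, $nG_t$ converge to those of their limits.
\end{Theorem}

The second is the main theorem. Part (2) is Theorem 2 of \cite{W10a}, and part (1) is its form for finite $n$.

\begin{Theorem}\label{T2} {\bf (Equations of States).}
(1) For $n\ge2$,
\begin{align*}
E[B_g]-E[B_t]&=2\beta\,(E[G_t]-E[B_t])+O\bigl((n^{-1}\log n)^{3/2}\bigr),\\
E[G_g]-E[G_t]&=2\beta\,(E[G_t]-E[B_t])+O\bigl((n^{-1}\log n)^{3/2}\bigr).
\end{align*}
(2) Let $B_g^*$, $B_t^*$, $G_g^*$, $G_t^*$ be limits in law of $nB_g$, $nB_t$, $nG_g$, $nG_t$. Then they are integrable, and
\[
E[B_g^*]-E[B_t^*]=E[G_g^*]-E[G_t^*]=2\beta\,(E[G_t^*]-E[B_t^*]).
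\]
\end{Theorem}

\noindent
{\bf Remark.} (1) Our proof of Theorem \ref{T2} does not use Theorem \ref{T1}. We prove Theorem \ref{T1} as well, so that nothing is quoted from \cite{W10a}.\\
(2) The proof of Theorem \ref{T1} also removes the logarithm from Theorem \ref{T2} (1), leaving a remainder $O(n^{-3/2})$.

\section{Widely Applicable Information Criteria}

Suppose in this section that the entropy $-E_X[\log q(X)]$ is finite. Adding it to $B_g$ and $G_g$ gives the generalization losses $BL_g$ and $GL_g$. Adding $-n^{-1}\sum_i\log q(X_i)$ to $B_t$ and $G_t$ gives the training losses $BL_t$ and $GL_t$, which can be computed without knowing $q$. Watanabe's criteria are
\[
{\rm WAIC}_1=BL_t+2\beta(GL_t-BL_t),\qquad {\rm WAIC}_2=GL_t+2\beta(GL_t-BL_t).
\]
The two added terms have the same mean. Hence $E[BL_g-{\rm WAIC}_1]$ and $E[GL_g-{\rm WAIC}_2]$ are exactly the remainders in Theorem \ref{T2} (1).

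\section{Singular Learning Theory}

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ or on the samples. They may change from line to line.

\subsection{Outline of the Proof}

(1) We bound every linear combination of log density ratios by $\sqrt K$ times its norm in a Hilbert space.\\
(2) We give variable weights to one training sample and one test sample. By (1), the resulting free energy has small third derivatives.\\
(3) The four expected errors are increments and derivatives of this free energy. Its quadratic Taylor polynomial gives Theorem \ref{T2}.\\
(4) Theorem \ref{T1} follows separately, from a scaling limit of the prior and the central limit theorem in the Hilbert space.

\subsection{Basic Properties}

Cover $W$ by finitely many open polydiscs on whose closures the Taylor series of $f$ converges absolutely in $L^6(q)$, and let $U$ be their union. If one of them has radii $r$ and Taylor coefficients $a_\alpha(x)$, then $\sum_\alpha|a_\alpha(x)|r^\alpha$ belongs to $L^6(q)$. So for almost every $x$ the series converge uniformly. Their sums agree on overlaps and are real on $W$, as one checks on countable dense sets. We thus have a version of $f$ for which
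\[
F=f(X,\cdot)\ \mbox{ is holomorphic on }U,\qquad M=\sup_U|F|\in L^6 .
\]
By Fubini's theorem, using this version changes the four errors only on a null set. We write $F_i=f(X_i,\cdot)$.

The square integrable holomorphic functions on $U$ that are real on $W$ form a separable real Hilbert space, with inner product $(y,z)={\rm Re}\int_Uy\bar z$. Point evaluations are continuous by the mean value property. Let $H$ be the closed linear span of the support of the law of $F$ in this space. Then $F\in H$ almost surely, $E\|F\|^6<\infty$, and $K=E[F]\in H$. Moreover, the only element of $H$ that is almost surely orthogonal to $F$ is zero. For $w\in W$, define $e_w\in H$ by $(e_w,y)=y(w)$ for all $y\in H$.

\begin{Lemma}\label{L1}
There is a constant $C$ such that $\|e_w\|^2\le CK(w)$ for all $w\in W$.
\end{Lemma}

We multiply the inner product by a constant so that $C=1$. Then
\begin{equation}\label{key}
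|y(w)|\le\|y\|\sqrt{K(w)}\qquad(y\in H,\ w\in W).
\end{equation}
Put $Y_i=K-F_i$ and
\[
\xi_n=\sqrt n\,(K-K_n)=\frac1{\sqrt n}\sum_{i=1}^nY_i\in H,\qquad R_n=\|\xi_n\|+\|F_n\|+\|F_{n+1}\|.
\]
In the expansion $\|\xi_n\|^6=n^{-3}\sum(Y_{i_1},Y_{i_2})(Y_{i_3},Y_{i_4})(Y_{i_5},Y_{i_6})$, a term has mean zero if some index occurs exactly once. There are $O(n^3)$ other terms, each with mean at most $E\|Y_1\|^6$. Hence
\begin{equation}\label{six}
E[R_n^6]\le C.
\end{equation}

\subsection{Weights of Two Samples}

For $(\sigma,\tau)$ in the square $I=[0,\beta+1]^2$, define the free energy
\[
\psi(\sigma,\tau)=-\log\int_W\exp\Bigl(-\beta\sum_{i=1}^{n-1}F_i-\sigma F_n-\tau F_{n+1}\Bigr)\varphi\,dw .
\]
Let $\langle\cdot\rangle_{\sigma,\tau}$ be the mean under the probability density proportional to the integrand, so that $\langle\cdot\rangle_{\beta,0}=E_w$. The prior enters our estimates only through
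\[
Z(\kappa)=\int_We^{-\beta\kappa K}\varphi\,dw,\qquad L_n=1+\log\frac{Z(n/4)}{Z(2n)}\ge1,\qquad \epsilon_n=\Bigl(\frac{L_n}n\Bigr)^{3/2}.
\]

\begin{Lemma}\label{L2}
For $(\sigma,\tau)\in I$ and $1\le r\le2$,
\[
\langle K^r\rangle_{\sigma,\tau}\le C\Bigl(\frac{L_n+R_n^2}n\Bigr)^r.
\]
\end{Lemma}

For $j=2,3$, let $\Delta_j$ be the largest absolute value on $I$ of a partial derivative of $\psi$ of order $j$. Up to sign, such a derivative is a mixed central moment of order $j$ of $F_n$ and $F_{n+1}$ under $\langle\cdot\rangle_{\sigma,\tau}$. By eq.(\ref{key}) and H\"older's inequality, it is at most $2^jR_n^j\langle K^{j/2}\rangle_{\sigma,\tau}$ in absolute value. So Lemma \ref{L2} bounds both $\Delta_2^{3/2}$ and $\Delta_3$ by $C\epsilon_nR_n^3(1+R_n^2)^{3/2}$, and eq.(\ref{six}) gives
\begin{equation}\label{der}
E[\Delta_2^{3/2}]+E[\Delta_3]\le C\epsilon_n.
\end{equation}

The next lemma is used to pass to limits. Its second part is needed only for Theorem \ref{T1}.

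\begin{Lemma}\label{L3}
(1) If $Y$ is any of the four errors, then $E|nY|^{3/2}\le CL_n^{3/2}$.\\
(2) We have
\[
E\Bigl|G_g-B_g-\frac12E_X\bigl[V_w[F]\bigr]\Bigr|+E\Bigl|G_t-B_t-\frac1{2n}\sum_{i=1}^nV_w[F_i]\Bigr|\le C\epsilon_n .
\]
\end{Lemma}

A crude estimate of $L_n$ suffices.

\begin{Lemma}\label{L4}
$L_n=O(\log n)$, and $L_n$ is bounded along a subsequence.
\end{Lemma}

\subsection{Proof of Theorem \ref{T2}}

Use $X_{n+1}$ as the test sample. By symmetry, each training sample contributes as much to an expected training error as $X_n$ does. Hence
\begin{equation}\label{four}
\begin{aligned}
E[B_g]&=E[\psi(\beta,1)-\psi(\beta,0)],&\quad E[G_g]&=E[\partial_\tau\psi(\beta,0)],\\
E[B_t]&=E[\psi(\beta+1,0)-\psi(\beta,0)],& E[G_t]&=E[\partial_\sigma\psi(\beta,0)].
\end{aligned}
\end{equation}
Replacing $\psi$ by its quadratic Taylor polynomial at the origin changes $\psi$ and its first derivatives by at most $C\Delta_3$ on $I$. By eq.(\ref{der}), it changes each expression in eq.(\ref{four}) by $O(\epsilon_n)$. Apart from its constant term, which cancels, this polynomial is
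\[
P(\sigma,\tau)=\langle\sigma F_n+\tau F_{n+1}\rangle_{0,0}-\frac12V_0[\sigma F_n+\tau F_{n+1}],
\]
where $V_0$ is the variance under $\langle\cdot\rangle_{0,0}$.

The mean $\langle\cdot\rangle_{0,0}$ depends only on $X_1,\dots,X_{n-1}$. Given these samples, $F_n$ and $F_{n+1}$ are independent, have the same law, and have mean $K$. Therefore
\[
E[P(\sigma,\tau)]=a_n(\sigma+\tau)-\frac{v_n}2(\sigma^2+\tau^2)-c_n\sigma\tau,
\]
where $a_n=E[\langle K\rangle_{0,0}]$, $v_n=E[V_0[F_n]]$ and $c_n=E[V_0[K]]$. Since $K$ is bounded, Lemma \ref{L2} gives $0\le c_n\le CE[\langle K^{3/2}\rangle_{0,0}]\le C\epsilon_n$. So eq.(\ref{four}) says that, up to $O(\epsilon_n)$,
\begin{align*}
E[B_g]&=a_n-v_n/2,& E[G_g]&=a_n,\\
E[B_t]&=a_n-v_n/2-\beta v_n,& E[G_t]&=a_n-\beta v_n .
\end{align*}
Thus $E[B_g]-E[B_t]$, $E[G_g]-E[G_t]$ and $2\beta(E[G_t]-E[B_t])$ are all equal to $\beta v_n+O(\epsilon_n)$. With Lemma \ref{L4}, this proves (1).

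For (2), take a subsequence along which $L_n$ is bounded. Along it the four scaled errors are uniformly integrable by Lemma \ref{L3} (1). So their limits in law are integrable and the expectations converge. Multiply (1) by $n$ and pass to the limit along the subsequence. (Q.E.D.)

\subsection{Scaling Limit of the Prior}

It remains to show that the limits in law exist. Let $\Theta$ be the closed unit ball of $H$ with the weak topology, a compact metrizable space. Put $\theta(w)=e_w/\sqrt{K(w)}$ for $w\in W\setminus W_0$, and $\theta(w)=0$ on $W_0$. By eq.(\ref{key}), $\theta(w)\in\Theta$, and $y(w)=\sqrt{K(w)}\,(\theta(w),y)$ for $y\in H$.

\begin{Lemma}\label{L5}
There are numbers $\rho_n>0$ and a nonzero measure $\mu$ on $\Theta\times[0,\infty)$ with the following property. If $\Phi$ is continuous and $|\Phi(\theta,t)|\le Ce^{-ct}$ for some $C,c>0$, then $\Phi$ is $\mu$-integrable and
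\[
\frac1{\rho_n}\int_W\Phi(\theta(w),nK(w))\,\varphi(w)\,dw\to\int\Phi\,d\mu .
\]
\end{Lemma}

Taking $\Phi=e^{-\beta t/4}$ and $\Phi=e^{-2\beta t}$, we see that $L_n$ converges. In particular $\epsilon_n=O(n^{-3/2})$.

\subsection{Proof of Theorem \ref{T1}}

Let $\mu_n$ be the image of $\rho_n^{-1}\varphi\,dw$ under $w\mapsto(\theta(w),nK(w))$, and put $\mu_\infty=\mu$. For $y\in H$ write $\hat y(\theta,t)=\sqrt t\,(\theta,y)$. This function pulls back to $\sqrt n\,y(w)$. For $n\le\infty$, let $E_n^y$ and $V_n^y$ be the mean and variance under the probability measure proportional to $e^{-\beta t+\beta\hat y}\mu_n$, and put
\[
\Gamma_n(y)=\Bigl(E_n^y[t],\ E_n^y[t-\hat y],\ E_X\bigl[V_n^y[\hat F]\bigr]\Bigr).
\]
Since $nK_n=nK-\sqrt n\,\xi_n$, we have $\Gamma_n(\xi_n)=(nG_g,\,nG_t,\,nE_X[V_w[F]])$.

Suppose that $y_n\to y$ in norm, and fix $z\in H$. Multiply $e^{-\beta t+\beta\hat y_n}$ by any of $1$, $t$, $\hat y_n$, $\hat z$, $\hat z^2$. As $|\hat y_n-\hat y|\le\sqrt t\,\|y_n-y\|$, replacing $y_n$ by $y$ changes the product by at most $o(1)e^{-\beta t/2}$, uniformly in $(\theta,t)$. So Lemma \ref{L5} gives the limit of its integral against $\mu_n$. It follows that $\Gamma_n(y_n)\to\Gamma_\infty(y)$. For the third component we use dominated convergence in $X$, with the bound $V_n^{y_n}[\hat F]\le\|F\|^2E_n^{y_n}[t]$.

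The central limit theorem holds for independent, identically distributed, square integrable vectors in a separable Hilbert space \cite[Chapter 10]{LT}. Hence $\xi_n$ converges in law to a Gaussian vector $\xi$ in $H$. By Skorokhod's representation theorem, $\Gamma_n(\xi_n)\to\Gamma_\infty(\xi)$ in law.

To treat the Bayes errors, let $\Sigma$ be the posterior covariance operator of $e_w$. Then $V_w[z]=(\Sigma z,z)$ for $z\in H$, and ${\rm tr}\,\Sigma\le E_w\|e_w\|^2\le G_g$. Put $T_n=n^{-1}\sum_{i=1}^nF_i\otimes F_i-E[F\otimes F]$. By independence, its Hilbert-Schmidt norm satisfies $E\|T_n\|_{HS}^2\le E\|F\|^4/n$. Therefore
\[
\Bigl|\sum_{i=1}^nV_w[F_i]-nE_X\bigl[V_w[F]\bigr]\Bigr|=n\,|{\rm tr}(\Sigma T_n)|\le nG_g\,\|T_n\|_{HS}\to0
\]
in probability. By Lemma \ref{L3} (2), both $n(G_g-B_g)$ and $n(G_t-B_t)$ equal half the third component of $\Gamma_n(\xi_n)$, up to terms that tend to zero in probability. This proves (1) and (2). Since $L_n$ is bounded, Lemma \ref{L3} (1) gives uniform integrability, and (3) follows. (Q.E.D.)

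\section{Discussion}

Firstly, we compare the proof of Theorem \ref{T2} with that in \cite{W10a}. Eq.(\ref{key}) holds on all of $W$, so there is no need to localize near $W_0$ and estimate the rest (Lemma 3 there). It replaces the resolution map and the standard form of the log density ratio (Lemma 4 there). It also reduces the supremum bound for the empirical process (Lemma 5 there) to the count that gave eq.(\ref{six}). The partial integrations in local coordinates and the Mellin expansion (Lemmas 6 and 7 there) are not needed, nor is the Gaussian process. The cumulant route of \cite{W10b} still relies on the resolved space for its moment bound. It also compares sample sizes $n$ and $n-1$, which the second weight $\tau$ lets us avoid. From analytic geometry, our proof takes only the Noetherian property of convergent power series and the curve selection lemma. The latter is needed only to handle the boundary of $W$ and the zeros of the prior.

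Secondly, several ingredients have precedents. Ideals attached to a statistical model are used by Lin \cite{Lin} to compute learning coefficients. Deriving uniform estimates from finite generation is familiar from division with bounds in several complex variables \cite[Section 6.3]{Hormander} and from the theory of Bautin ideals \cite{BY}. Lemma \ref{L1} is an estimate of this kind, and we do not know of an earlier use of it for the equations of states. Lemma \ref{L2} is an exponential moment argument in the style of PAC-Bayes theory. Wang and Yang \cite{WY} prove risk bounds of order $n^{-1}\log n$ for singular models in that style, assuming exponential moments of the loss.

Thirdly, we have not removed resolution of singularities from Theorem \ref{T1}. Lemma \ref{L5} is a qualitative form of Lemma 7 of \cite{W10a}, and its limit measure and divisibility step come from that paper. Here it is a deterministic statement, proved by a substitution and dominated convergence.

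Lastly, the same limit gives Theorem 3 of \cite{W10a}. If $W_0$ has prior mass zero, the proof of Lemma \ref{L5} shows that $\mu$ has the form $\mu_0(d\theta)\,t^{\lambda-1}dt$, where $\lambda=\sup\{s;\ \int K^{-s}\varphi\,dw<\infty\}$. Integrating $\partial_t(t^\lambda e^{-\beta t+\beta\hat y})$ gives $E^y_\infty[2t-\hat y]=2\lambda/\beta$ for every $y$. Hence $n(G_g+G_t)\to2\lambda/\beta$ in probability.

\section{Conclusion}

The equations of states hold because the free energy is almost quadratic in the weights of individual samples, even when the log likelihood is far from quadratic in the parameter. We proved this from a single inequality on the original parameter space.

\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}

Suppose that there are $w_j\in W$ with $\|e_{w_j}\|^2>jK(w_j)$. Put $\ell_j=e_{w_j}/\|e_{w_j}\|$. Passing to a subsequence, we may assume that $w_j\to w_*\in W$ and that $\ell_j\to\ell$ weakly in $H$.

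For $w\in W$ we have $E[e^{-F(w)}]\le1$. Since $x+e^{-x}-1\ge\frac12x^2e^{-|x|}$ for real $x$,
\[
K(w)\ge E\bigl[F(w)+e^{-F(w)}-1\bigr]\ge\frac12E\bigl[e^{-M}F(w)^2\bigr].
\]
Hence $E[e^{-M}(\ell_j,F)^2]\le2/j$. By Fatou's lemma, $(\ell,F)=0$ almost surely, so $\ell=0$.

The ring of germs of holomorphic functions at $w_*$ is Noetherian \cite[Section 6.3]{Hormander}. So the ideal generated by the germs of all elements of $H$ is generated by finitely many of them, say $y_1,\dots,y_m$. Thus for each $y\in H$ there is a constant $C_y$ such that
\[
|y(w_j)|\le C_y\sum_{i=1}^m|y_i(w_j)|\qquad\mbox{for all large }j.
\]
Put $\delta_j=1/j+\sum_i|(\ell_j,y_i)|$, which tends to zero because $\ell=0$. Dividing the last inequality by $\|e_{w_j}\|$, we see that the sequence $(\ell_j/\delta_j,\,y)$ is bounded for each $y\in H$. But $\|\ell_j/\delta_j\|=1/\delta_j\to\infty$, which contradicts the uniform boundedness principle. (Q.E.D.)

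\subsection{Proof of Lemma \ref{L2}}

The exponent in the definition of $\psi$ equals $-\beta nK+\beta y$, where
\[
y=\sqrt n\,\xi_n+(1-\sigma/\beta)F_n-(\tau/\beta)F_{n+1}\in H,\qquad\|y\|^2\le CnR_n^2 .
\]
By eq.(\ref{key}), $|y|\le nK/2+\|y\|^2/(2n)$ on $W$. So the exponent lies between $-2\beta nK-CR_n^2$ and $-\beta nK/2+CR_n^2$. With $T=\beta nK/4$ and $b=L_n+2CR_n^2\ge1$, this gives
\[
\langle e^T\rangle_{\sigma,\tau}\le e^{2CR_n^2}\,\frac{Z(n/4)}{Z(2n)}\le e^b .
\]
Since $T^2\le2b^2+2\max(T-b,0)^2\le2b^2+4e^{T-b}$, we obtain $\langle T^2\rangle_{\sigma,\tau}\le6b^2$. This is the case $r=2$, and Jensen's inequality gives the others. (Q.E.D.)

\subsection{Proof of Lemma \ref{L3}}

By eq.(\ref{key}), $|K_n|\le2K+\|\xi_n\|^2/n$. So (1) holds for $G_g$ and $G_t$ by Lemma \ref{L2} and eq.(\ref{six}). Put $J_i=E_w[F_i]+\log E_w[e^{-F_i}]$. Then
\[
G_g-B_g=E[J_{n+1}\,|\,X_1,\dots,X_n],\qquad G_t-B_t=\frac1n\sum_{i=1}^nJ_i ,
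\]
and
\begin{align*}
J_n&=\psi(\beta,0)+\partial_\sigma\psi(\beta,0)-\psi(\beta+1,0),\\
J_{n+1}&=\psi(\beta,0)+\partial_\tau\psi(\beta,0)-\psi(\beta,1).
\end{align*}
Taylor's formula at $(\beta,0)$ gives $|J_i|\le\Delta_2$ and $|J_i-\frac12V_w[F_i]|\le\Delta_3$ for $i=n,n+1$. The pairs $(J_i,V_w[F_i])$ with $i\le n$ all have the same law. Hence Jensen's inequality and eq.(\ref{der}) give (2). They also give $E|G_g-B_g|^{3/2}+E|G_t-B_t|^{3/2}\le C\epsilon_n$, which completes (1). (Q.E.D.)

\subsection{Proof of Lemma \ref{L4}}

Let $w_0\in W_0$ lie in the support of $\varphi$, and put $\pi_0=\varphi_1$. In a small ball about $w_0$, discard those $\pi_j$ that vanish identically; $\pi_0$ is not one of them. Let $S\subset W$ be the part of the ball where all the remaining $\pi_j$ are positive. The zero set of a nonzero analytic function has measure zero, so $S$ carries all the prior mass of the ball. Hence $w_0$ is in the closure of $S$.

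The curve selection lemma \cite{L65,L93} says that if $w_0$ is in the closure of a set $S$ defined near $w_0$ by finitely many analytic inequalities, then there is an analytic arc $\gamma$ with $\gamma(0)=w_0$ and $\gamma(s)\in S$ for small $s>0$. Each $\pi_j\circ\gamma$ vanishes to finite order at $0$. So there is an integer $A\ge1$ with $\pi_j(\gamma(s))\ge2s^A$ for small $s>0$.

The functions $\pi_j$, $K$ and $\gamma$ are locally Lipschitz. Hence, for small $s$, we have $\pi_j\ge s^A$ and $K\le Cs$ on the ball of radius $s^{A+1}$ about $\gamma(s)$. In particular this ball lies in $W$, and $\varphi\ge cs^A$ on it. Taking $s=1/\kappa$, we get
\[
1\ge Z(\kappa)\ge c\,\kappa^{-A-d(A+1)}\qquad\mbox{for large }\kappa .
\]
Thus $L_n=O(\log n)$. Along powers of $8$ the sum telescopes,
\[
\sum_{j=0}^{m-1}L_{8^j}=m+\log\frac{Z(1/4)}{Z(8^m/4)}=O(m),
\]
so $L_{8^j}$ does not tend to infinity. (Q.E.D.)

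\subsection{Proof of Lemma \ref{L5}}

If $W_0$ has positive prior mass, take $\rho_n=1$ and let $\mu$ put that mass at $(0,0)$. The claim then follows by dominated convergence. From now on, assume that $W_0$ has prior mass zero.

We use Hironaka's theorem \cite{Hironaka} in the following form \cite{Atiyah}, \cite[Chapter 2]{W09}. Let finitely many real analytic functions be given near $w_0\in{\bf R}^d$, none with zero germ. Then there is a proper analytic map $g$ from a $d$-dimensional real analytic manifold onto a small neighborhood of $w_0$, which is an isomorphism off the zero sets of the functions. Each point of the manifold is the origin of a chart in which the pulled back functions and the Jacobian determinant of $g$ are monomials times nowhere vanishing analytic functions.

\medskip\noindent
(1) {\it Reduction to cubes.} At each $w_0\in W_0\cap{\rm supp}\,\varphi$, apply the theorem to $K$ and to the functions $\pi_j$ that define $S$ in the proof of Lemma \ref{L4}. Cover the compact fiber $g^{-1}(w_0)$ by finitely many open coordinate cubes, centered at points of the fiber, whose closures lie in the charts. As $g$ is proper, they cover the preimage of a ball about $w_0$. Finitely many such balls cover $W_0\cap{\rm supp}\,\varphi$. Take continuous partitions of unity for the balls and for the cubes, each member being positive at the center of its set.

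Each open orthant of a cube is mapped either into $S$ or into its complement, and we keep those of the first kind. Away from $W_0$ the function $K$ is bounded below. So, after rescaling the cubes, the integral in the lemma is $O(e^{-cn})$ plus a finite nonempty sum of terms
\begin{equation}\label{cube}
\int_{(0,1)^d}\Psi(u,nu^k)\,u^h\,du,\qquad\Psi(u,t)=\Phi\bigl(\theta(g(u)),\omega(u)t\bigr)\,b(u).
\end{equation}
Here $k\ne0$ and $h$ are multi-indices and $K(g(u))=\omega(u)u^k$. The functions $\omega>0$ and $b\ge0$ are continuous on $[0,1]^d$, and $b(0)>0$.

For $y\in H$, the analytic function $y\circ g$ is $O(u^{k/2})$ on $(0,1)^d$ by eq.(\ref{key}). It is therefore divisible by $\prod_ju_j^{\lceil k_j/2\rceil}$, so $(\theta(g(u)),y)$ extends continuously to $[0,1]^d$. This means that $\theta\circ g$ extends from $(0,1)^d$ to a continuous map $[0,1]^d\to\Theta$. With this extension, $\Psi$ is continuous on $[0,1]^d\times[0,\infty)$, and $|\Psi|\le Ce^{-ct}$.

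\medskip\noindent
(2) {\it One cube.} Let $\lambda=\min\{(h_j+1)/k_j;\ k_j>0\}$, and order the coordinates so that the minimum is attained exactly for $j\le m$. Write $z$, $k'$, $h'$ for the last $d-m$ components of $u$, $k$, $h$. All components of $h'-\lambda k'$ exceed $-1$. Replace $u_1,\dots,u_m$ by $s=(s_1,\dots,s_{m-1})$ and $t$, where $u_j^{k_j}=n^{-s_j}$ for $j<m$ and $t=nu^k$. Then
\[
u^h\,du=\frac{(\log n)^{m-1}}{k_1\cdots k_m\,n^\lambda}\;t^{\lambda-1}z^{h'-\lambda k'}\,ds\,dt\,dz .
\]
With $|s|=s_1+\dots+s_{m-1}$, the new domain is given by $s_j>0$, $t>0$, $z\in(0,1)^{d-m}$ and
\[
u_m^{k_m}=t\,z^{-k'}n^{|s|-1}<1 .
\]
Fix $(s,t,z)$ and let $n\to\infty$. If $|s|<1$, the point is eventually in the domain, and $u\to(0,z)$. If $|s|>1$, it is eventually outside. For $n\ge3$ the domain lies in $\{|s|\le1+|\log t|\}$, where $e^{-ct}t^{\lambda-1}z^{h'-\lambda k'}$ is integrable. By dominated convergence, the integral in eq.(\ref{cube}), divided by $n^{-\lambda}(\log n)^{m-1}$, tends to
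\[
\frac1{(m-1)!\,k_1\cdots k_m}\int_{(0,1)^{d-m}}\int_0^\infty\Psi((0,z),t)\,t^{\lambda-1}z^{h'-\lambda k'}\,dt\,dz .
\]
This is the integral of $\Phi$ against a measure that does not depend on $\Phi$. The measure is nonzero because $b(0)>0$.

Finally, let $\rho_n$ be the largest of the orders $n^{-\lambda}(\log n)^{m-1}$ that occur, and let $\mu$ be the sum of the measures from the cubes that attain it. (Q.E.D.)

\begin{thebibliography}{99}

\bibitem{Atiyah} M. F. Atiyah, Resolution of singularities and division of distributions, {\it Comm. Pure Appl. Math.} 23 (1970), 145--150.

\bibitem{BY} D. Batenkov and Y. Yomdin, Taylor domination, difference equations, and Bautin ideals, arXiv:1411.7629.

\bibitem{Hironaka} H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero, {\it Ann. of Math.} 79 (1964), 109--326.

\bibitem{Hormander} L. H\"ormander, {\it An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

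\bibitem{IY} Y. Iba and K. Yano, Posterior covariance information criterion for general loss functions, arXiv:2206.05887.

\bibitem{Kariya} N. Kariya, Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response, arXiv:2612.41807.

\bibitem{LT} M. Ledoux and M. Talagrand, {\it Probability in Banach Spaces}, Springer, 1991.

\bibitem{Lin} S. Lin, Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals, arXiv:1003.5338.

\bibitem{L65} S. {\L}ojasiewicz, {\it Ensembles semi-analytiques}, I.H.E.S., 1965.

\bibitem{L93} S. {\L}ojasiewicz, Sur la g\'eom\'etrie semi- et sous-analytique, {\it Ann. Inst. Fourier} 43 (1993), 1575--1595.

\bibitem{WY} C. Wang and Y. Yang, PAC-Bayes bounds for Gibbs posteriors via singular learning theory, arXiv:2604.17219.

\bibitem{W09} S. Watanabe, {\it Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.

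\bibitem{W10a} S. Watanabe, Equations of states in singular statistical estimation, {\it Neural Networks} 23 (2010), 20--34; arXiv:0712.0653.

\bibitem{W10b} S. Watanabe, Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory, {\it J. Mach. Learn. Res.} 11 (2010), 3571--3594.

\bibitem{W18} S. Watanabe, {\it Mathematical Theory of Bayesian Statistics}, CRC Press, 2018.

\bibitem{W22} S. Watanabe, Recent advances in algebraic geometry and Bayesian statistics, arXiv:2211.10049.

\end{thebibliography}

\end{document}
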